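# The Limits of Optimal Shrinkage of Fixed Effects in Sparse Unbalanced Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying fixed effects can be shrunk optimally by choosing a $T\times T$ prior variance matrix to minimize an unbiased risk estimate. Kwon (2025) proves this for balanced panels with $T$ fixed. I determine how far the result extends when each of $J$ units is seen in a bounded number of periods, out of many. I assume independent units, bounded fourth moments, and known error variances with eigenvalues bounded away from zero. For every pattern of attendance, the oracle risk is uniformly attainable if and only if $T/J\to0$. The unpenalized estimator then attains it with regret $O(\sqrt{T/J})$, even if it has more hyperparameters than data points. For dispersed patterns, no estimator has a faster rate. For a general pattern, an index of the overlaps between periods determines the minimax regret up to logarithmic factors.

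## 1 Introduction

Disaggregated effects are rarely observed in a balanced panel. A teacher appears in a few grade-subject-year cells, and a worker is matched with a few firms. As the disaggregation becomes finer, the number of categories grows while the record of each unit stays short. I call the categories "periods," although they need not be ordered.

Kwon (2025), building on Xie, Kou and Brown (2012), estimates such effects by the posterior means of the working model
$$
\theta_j\sim N(\mu,\Lambda),\qquad y_j\mid\theta_j\sim N(\theta_j,\Sigma_j),\qquad j=1,\dots,J. \tag{1}
$$
He chooses $\mu$ and the $T\times T$ matrix $\Lambda$ by minimizing an unbiased risk estimate (URE). Under moment conditions alone, the resulting estimator asymptotically matches an oracle that minimizes the realized loss. His theorem holds $T$ fixed, and his application keeps only the teachers who are present in every year.

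Suppose instead that each unit is seen in at most $k$ periods, with $k$ fixed and $T$ large. There are of order $T^2$ hyperparameters and at most $kJ$ data points, so a parameter count suggests that $J$ must be much larger than $T^2$. I show that this count is wrong, and I find the correct limits.

First, the regret of the URE estimator is $O(\sqrt{T/J})$ for every attendance pattern. This holds under Kwon's moment and eigenvalue conditions, with $\mu$ in a fixed box. The matrix $\Lambda$ needs no penalty, norm bound or rank restriction.

Second, the result cannot be extended further. For every pattern, every estimator has worst-case regret at least of order $T/J$. For dispersed patterns, which exist whenever $k\ge2$ and $T\le J\le T^3$, the lower bound is of order $\sqrt{T/J}$. The URE estimator is then rate optimal among all estimators. Positive semidefiniteness of the whole matrix $\Lambda$ is essential: if it is imposed only on the blocks that the estimator uses, the oracle can be unattainable even though $T/J\to0$.

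Third, I find the minimax regret of each individual pattern up to logarithmic factors. It is $J^{-1}\sum_t h_t$, where $h_t$ is a simple index of the overlaps between period $t$ and the other periods.

Brown, Mukherjee and Weinstein (2018) and Cheng, Ho and Schorfheide (2025) study URE estimators in unbalanced additive layouts, where the number of hyperparameters is fixed. Matsuda and Komaki (2019) fit a version of (1) with missing entries by maximum likelihood and evaluate it numerically. Bellec and Yang (2020) obtain fast rates for ordered families of smoothers, and Ghosh et al. (2025) do so for several classes trained by unbiased risk estimation. To my knowledge, no regret bounds were available for the present problem with $T$ growing.

The closest analogue of the rate $\sqrt{T/J}$ arises in matrix completion under a max-norm constraint (Srebro and Shraibman, 2005; Cai and Zhou, 2016). There the matrix is bounded and its entries are predicted directly. Here $\Lambda$ is unbounded and acts through inverses of its perturbed principal submatrices, which I handle with an exact regression identity. Slawski, Li and Hein (2015) showed, in trace regression, that positive semidefiniteness can replace a penalty.

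**Notation.** I write $\|\cdot\|$ for the Euclidean or Frobenius norm, $s_1(\cdot)$ for the operator norm, and $\mathcal S_T^+$ for the cone of positive semidefinite $T\times T$ matrices. Inequalities between symmetric matrices refer to this cone. The positive constants $c$ and $C$ may change from line to line. They depend only on the numbers $k,\kappa,M,B$ introduced below.

## 2 URE estimators in unbalanced panels

### 2.1 Fixed effects and attendance patterns

Unit $j$ is observed in a known, nonrandom, nonempty set of periods $O_j\subset\{1,\dots,T\}$. Its effects $\theta_j$ and their least squares estimates $y_j$ are vectors indexed by $O_j$. Let
$$
N_{st}:=\#\{j:s,t\in O_j\},\qquad N_t:=N_{tt}.
$$
Periods that nobody attends are deleted, so $N_t\ge1$. The effects are fixed parameters and may be related to attendance in any way.

**Assumption 2.1** (Short records and bounded moments). For all $j$:

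1. $k_j:=|O_j|\le k$.
2. $\Sigma_j$ is known and $\kappa^{-1}I\le\Sigma_j\le\kappa I$.
3. The $y_j$ are independent, with mean $\theta_j$, variance $\Sigma_j$ and $\mathbf E\|y_j\|^4\le M$.

For a balanced panel with $T=k$, this is Kwon's Assumption 3.1 with the constants named. Given the pattern and the variances, let $\mathcal P$ be the set of all distributions satisfying part 3. Throughout I take $M\ge9k^2\kappa^2$, so that $\mathcal P$ is large enough for the lower bounds.

### 2.2 Class of estimators and regret

Let $\mu_j$ and $\Lambda_j$ be the subvector of $\mu\in\mathbf R^T$ and the principal submatrix of $\Lambda$ indexed by $O_j$. Define
$$
K_j(\Lambda):=(\Lambda_j+\Sigma_j)^{-1},\qquad
\hat\theta_j(\mu,\Lambda):=y_j-\Sigma_jK_j(\Lambda)(y_j-\mu_j).
$$
This is the posterior mean under (1) with the unobserved coordinates removed. The location ranges over $\mathcal M:=[-B,B]^T$ for a fixed $B\ge0$, which takes the place of Kwon's data-dependent box.

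The loss is $\ell(\theta,\hat\theta):=J^{-1}\sum_j\|\hat\theta_j-\theta_j\|^2$, and the risk estimate is
$$
\mathrm{URE}(\mu,\Lambda):=\frac1J\sum_j\Big(\operatorname{tr}\Sigma_j-2\operatorname{tr}(K_j\Sigma_j^2)+\|\Sigma_jK_j(y_j-\mu_j)\|^2\Big).
$$
Its infimum over $\mathcal M\times\mathcal S_T^+$ need not be attained. I therefore let $\hat\theta^{\mathrm{URE}}$ use any measurable choice of hyperparameters that comes within $1/J$ of the infimum.

The worst-case regret relative to a hyperparameter space $\mathcal L$, and its minimax value, are
$$
\mathrm{Reg}(\hat\theta;\mathcal L):=\sup_{P\in\mathcal P}\mathbf E\Big[\ell(\theta,\hat\theta)-\inf_{\mathcal M\times\mathcal L}\ell(\theta,\hat\theta(\mu,\Lambda))\Big],
\qquad
\mathcal R(\mathcal L):=\inf_{\hat\theta}\mathrm{Reg}(\hat\theta;\mathcal L).
$$
The last infimum is over all estimators, including nonlinear ones. The benchmark is Kwon's oracle loss.

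## 3 Optimality with many periods

The following theorem makes Kwon's uniform convergence result quantitative and allows $T$ to grow.

**Theorem 3.1** (Regret of the URE estimator). *Under Assumption 2.1,*
$$
\mathbf E\sup_{\mathcal M\times\mathcal S_T^+}\big|\mathrm{URE}(\mu,\Lambda)-\ell(\theta,\hat\theta(\mu,\Lambda))\big|
\le\frac CJ\sum_{t=1}^T\sqrt{N_t}\le C\sqrt{\frac TJ}.
$$
*The same bounds hold for $\mathrm{Reg}(\hat\theta^{\mathrm{URE}};\mathcal S_T^+)$.*

*Proof.* See Appendix A.1.

The error of the URE is affine in the matrices $K_j(\Lambda)$, so its supremum does not change when the class is replaced by its convex hull. The next lemma writes all these matrices simultaneously as averages over a class with only $(k+1)T$ parameters.

**Lemma 3.1** (Residual representation). *Let $G$ be $T\times(k+1)$ with independent $N(0,\Lambda)$ columns. Let $G_j$ consist of its rows in $O_j$ and its first $k_j+1$ columns. Let $Z_j$ be independent of $G$, with $k_j+1$ independent $N(0,\Sigma_j)$ columns. If $u_j$ is a unit vector spanning the kernel of $G_j+Z_j$, then*
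$$
K_j(\Lambda)=\mathbf E\big[\Sigma_j^{-1}-\Sigma_j^{-1}Z_ju_ju_j'Z_j'\Sigma_j^{-1}\big]. \tag{2}
$$

*Proof.* The matrix $X:=G_j+Z_j$ has full row rank almost surely, so $u_ju_j'$ is a function of $X$. The regression residual $U:=Z_j-\Sigma_jK_jX$ is independent of $X$ and has independent $N(0,\Sigma_j-\Sigma_jK_j\Sigma_j)$ columns. Since $Z_ju_j=Uu_j$, conditioning on $X$ gives $\mathbf E[Z_ju_ju_j'Z_j']=\Sigma_j-\Sigma_jK_j\Sigma_j$. ∎

The integrand in (2) has a bound that does not involve $G$, which is why $\Lambda$ can be unbounded. One matrix $G$ serves all units, and this is where positive semidefiniteness of the whole of $\Lambda$ is used.

## 4 Limits to further improvement

### 4.1 A lower bound for every pattern

Define the *overlap index* of period $t$ by
$$
h_t:=\max\Big\{r\in\{1,2,\dots\}:\sum_{s=1}^T\min(N_{st},r)\ge r^2\Big\},\qquad H:=\sum_th_t .
$$
It is at least one, and at most the number of periods $s$ with $N_{st}>0$. It is large when the units in period $t$ are spread over many other periods. Specifically, suppose that $0\le n_s\le\min(N_{st},n^*)$ for all $s$, and let $n=\sum_sn_s>0$. Since $\min(n_s,r)\ge n_s\min(1,r/n^*)$,
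$$
h_t\ge\lfloor\min(\sqrt n,\;n/n^*)\rfloor. \tag{3}
$$

Let $\bar h_t$ be the largest power of two not exceeding $h_t$, and let $L$ be the number of distinct values of $\bar h_t$. Then $L\le1+\log_2T$, and $L$ is bounded if all the $h_t$ are of the same order.

I also consider the larger space
$$
\mathcal L_{\mathrm{loc}}:=\{\Lambda=\Lambda':\Lambda_j\ge0\text{ for all }j\},
$$
on which the estimators remain well defined. Let $p:=\#\{(s,t):s\le t,\ N_{st}>0\}$ be the number of entries of $\Lambda$ that they use.

**Theorem 4.1** (Lower bounds). *For every pattern and all variances satisfying Assumption 2.1,*
$$
\text{(i)}\quad\mathcal R(\mathcal S_T^+)\ge\frac cJ\max_{r=1,2,\dots}r\,\#\{t:h_t\ge r\}\ge\frac cJ\max\Big(T,\frac H{2L}\Big),
$$
$$
\text{(ii)}\quad\mathcal R(\mathcal L_{\mathrm{loc}})\ge\frac{cp}J.
$$

*Proof.* See Appendix A.2.

A normal prior would violate the uniform moment bound in Assumption 2.1. The proof instead constructs bounded effects and errors for which $\hat\theta(0,\Lambda)$ is still exactly the posterior mean. The same lower bounds hold if the errors are required to be normal and $\theta$ is left unrestricted.

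**Corollary 4.1.** *Maintain Assumption 2.1, with $k,\kappa,M,B$ fixed.*

*(i) Along any sequence of patterns and variances, $\mathcal R(\mathcal S_T^+)\to0$ if and only if $T/J\to0$. In that case $\mathrm{Reg}(\hat\theta^{\mathrm{URE}};\mathcal S_T^+)\to0$.*

*(ii) If at least $aT$ periods have $h_t\ge a\sqrt{J/T}$, for some $a>0$, then*
$$
ca^2\sqrt{T/J}\le\mathcal R(\mathcal S_T^+)\le\mathrm{Reg}(\hat\theta^{\mathrm{URE}};\mathcal S_T^+)\le C\sqrt{T/J}.
$$

*(iii) If $k\ge2$ and $2\le T\le J\le T^3$, some pattern satisfies the condition in (ii) with $a=1/9$.*

*Proof.* Parts (i) and (ii) follow from Theorems 3.1 and 4.1, with $r=1$ and $r=\lceil a\sqrt{J/T}\rceil$ respectively.

For (iii), let $n=\lfloor J/T\rfloor$. For each $t$, create $n$ units that attend $t$ and one other period, spreading the other periods as evenly as possible. Place the remaining units arbitrarily. Then (3) applies with $n^*=\lceil n/(T-1)\rceil\le3\sqrt n$. Hence
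$$
h_t\ge\max(1,\lfloor\sqrt n/3\rfloor)\ge\sqrt n/6\ge\sqrt{J/T}/9. \qquad ∎
$$

I call a sequence of patterns *dispersed* if the condition in (ii) holds with $a$ fixed. By (3), it suffices that each period contains at least of order $J/T$ units that are also seen elsewhere, and that any two periods share $O(\sqrt{J/T})$ units.

**Example 4.1** (More hyperparameters than data). Fix $k\ge3$ and take a prime $q\ge k$. The periods are the pairs $(i,x)\in\{1,\dots,k\}\times\mathbf Z_q$. Unit $(a,b)\in\mathbf Z_q^2$ attends the periods $(i,a+bi)$ for $i=1,\dots,k$. Thus $T=kq$ and $J=q^2$, and two periods with different $i$ share exactly one unit.

The URE estimator fits $p=T+\binom k2J$ entries of $\Lambda$ to only $kJ$ numbers. Each off-diagonal entry that it uses concerns a single unit. Nevertheless its regret is $O(J^{-1/4})$. Since $h_t\ge\lfloor\sqrt q\rfloor$, no estimator has a faster rate. In the same panel, $\mathcal R(\mathcal L_{\mathrm{loc}})$ stays bounded away from zero.

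### 4.2 Attaining the bound

When attendance is concentrated, $H$ can be much smaller than $\sum_t\sqrt{N_t}$. The next theorem shows that the lower bound is then the one with the right order, up to logarithmic factors.

**Theorem 4.2** (Minimax regret of a given pattern). *For every pattern and all variances satisfying Assumption 2.1,*
$$
\frac cL\cdot\frac HJ\le\mathcal R(\mathcal S_T^+)\le CL\log(eJ)\cdot\frac HJ .
$$

*Proof.* See Appendix A.3.

The estimator behind the upper bound uses the constants in Assumption 2.1 and searches a large finite set. Its role is to show that Theorem 4.1(i) is nearly sharp, and I make no claim about its computational cost.

**Example 4.2** (Teacher value-added). Suppose each teacher is observed for one spell of at most $k$ consecutive years. Then $h_t\le2k-1$, so the minimax regret lies between $cT/J$ and $CT\log(eJ)/J$. With the values of $J$, $T$ and $k$ in Example 4.1, this is $J^{-1/2}$ up to a logarithm, rather than $J^{-1/4}$. Panels of identical dimensions can therefore have polynomially different minimax regrets.

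## Appendix A: Proofs of the main results

I use three published results.

**(F1)** A list of $n$ polynomials of degree at most $D$ in $d\le n$ real variables takes at most $(8eDn/d)^d$ sign patterns in $\{-,0,+\}^n$ (Warren, 1968; Goldberg and Jerrum, 1995). In particular, $(8eDn)^d$ is a bound for all $n,d\ge1$.

**(F2)** Let $\mathcal G$ be a class of functions on a finite set that contains zero and has envelope $F$. Suppose its subgraphs shatter no set of more than $V\ge1$ points. For independent uniform signs $e_j$ and real numbers $\xi_j$,
$$
\mathbf E\sup_{g\in\mathcal G}\Big|\sum_je_j\xi_jg(j)\Big|\le C\Big(V\sum_j\xi_j^2F(j)^2\Big)^{1/2}.
$$
This is Theorem 2.6.7 combined with Corollary 2.2.8 of van der Vaart and Wellner (1996).

**(F3)** Let $v$ have a $C^1$ prior density on a box, vanishing on the boundary, with finite information matrix $\mathcal I_0$. Let the data follow a regular parametric model with Fisher information $\mathcal I(v)$. Then every estimator satisfies
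$$
\mathbf E(\hat v-v)(\hat v-v)'\ge(\mathbf E\,\mathcal I(v)+\mathcal I_0)^{-1}
$$
(Van Trees, 1968; Gill and Levit, 1995). The models used below are regular, being either smooth and positive on a fixed finite set, or nondegenerate normal.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $\xi_j$ be independent, with mean zero and $\mathbf E\xi_j^2\le C$. For any $a_j,b_j\in O_j$,*
$$
\mathbf E\sup_{\Lambda\in\mathcal S_T^+,\ \nu\in[-1,1]^T}\Big|\sum_j\xi_j\,(K_j(\Lambda))_{a_jb_j}\,\nu_{b_j}\Big|\le C\sum_t\sqrt{N_t}.
$$

*Proof.* First restrict the sum to a set $\mathcal J$ of units that together attend $T_0$ periods. I show that the expectation is then at most $C\sqrt{T_0|\mathcal J|}$. By symmetrization, independent signs $e_j$ may be inserted at the cost of a factor of two.

For arbitrary matrices $G$ and $Z_j$ of the sizes in Lemma 3.1, let $\gamma_j$ be the vector of signed maximal minors of $G_j+Z_j$. If $\gamma_j\ne0$, it spans the kernel of that matrix, and I set
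$$
g_{G,\nu}(j):=\Big(\Sigma_j^{-1}-\Sigma_j^{-1}Z_j\frac{\gamma_j\gamma_j'}{\|\gamma_j\|^2}Z_j'\Sigma_j^{-1}\Big)_{a_jb_j}\nu_{b_j}.
$$
If $\gamma_j=0$, set $g_{G,\nu}(j):=0$. Draw the $Z_j$ as in Lemma 3.1, independently of everything else. Their law does not depend on $\Lambda$, so (2) gives
$$
\sup_{\Lambda,\nu}\Big|\sum_{j\in\mathcal J}e_j\xi_j(K_j(\Lambda))_{a_jb_j}\nu_{b_j}\Big|
\le\mathbf E_Z\sup_{G,\nu}\Big|\sum_{j\in\mathcal J}e_j\xi_jg_{G,\nu}(j)\Big|.
$$

Fix the $Z_j$. The functions $g_{G,\nu}$ on $\mathcal J$ have envelope $F(j)=\kappa+\kappa^2\|Z_j\|^2$ and depend on $d=(k+2)T_0$ real parameters. For each $(j,x)$, whether $g_{G,\nu}(j)>x$ is determined by the signs of
$$
\|\gamma_j\|^2\quad\text{and}\quad\|\gamma_j\|^2\big(g_{G,\nu}(j)-x\big).
$$
Both are polynomials in the parameters, of degree at most $2k+1$. By (F1), shattering $n\ge d$ points requires $2^n\le(16e(2k+1)n/d)^d$, which implies $n\le Cd$. Now (F2), Jensen's inequality and $\mathbf EF(j)^2\le C$ give the bound $C\sqrt{T_0|\mathcal J|}$.

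To conclude, partition the units into the sets
$$
\mathcal J_i:=\{j:2^i\le\min_{t\in O_j}N_t<2^{i+1}\},\qquad i\ge0,
$$
and let $T_i:=\#\{t:N_t\ge2^i\}$. The units in $\mathcal J_i$ attend at most $T_i$ periods, and $|\mathcal J_i|\le2^{i+1}T_i$. The total is therefore at most $C\sum_i2^{i/2}T_i\le C\sum_t\sqrt{N_t}$. ∎

Let $\varepsilon_j:=y_j-\theta_j$ and $W_j:=y_j\varepsilon_j'\Sigma_j-\Sigma_j^2$. Expanding the loss gives
$$
J(\mathrm{URE}-\ell)=\sum_j(\operatorname{tr}\Sigma_j-\|\varepsilon_j\|^2)+2\sum_j\operatorname{tr}(K_jW_j)-2\sum_j(\Sigma_j\varepsilon_j)'K_j\mu_j .
$$
The first sum has $L^1$ norm at most $C\sqrt J\le C\sum_t\sqrt{N_t}$.

The entries of $W_j$ and $\Sigma_j\varepsilon_j$ have mean zero and bounded variance. Each of the other two sums therefore splits into at most $k^2$ sums covered by Lemma A.1, with $\xi_j=0$ in positions that unit $j$ lacks. Take $\nu=(1,\dots,1)'$ for the second sum and $\nu=\mu/B$ for the third, which is absent if $B=0$.

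This proves the first inequality. The second follows from Cauchy–Schwarz and $\sum_tN_t\le kJ$. Finally, as in Kwon's Lemma 3.1, the loss of $\hat\theta^{\mathrm{URE}}$ exceeds the oracle loss by at most $2\sup|\mathrm{URE}-\ell|+1/J$. ∎

### A.2 Proof of Theorem 4.1

Let $\tau:=1/(100k^3\kappa)$. Call a symmetric matrix $\Lambda$ *small* if all its entries are at most $\tau$ in absolute value and $\Lambda_j\ge0$ for all $j$.

**Step 1: a bounded model with a linear posterior mean.** Fix a small $\Lambda$ and a unit $j$. Put $\Gamma:=\Sigma_j^{-1/2}\Lambda_j\Sigma_j^{-1/2}$, so that $s_1(\Gamma)\le1/(100k^2)$.

Let $w$ be the law of a $k_j$-vector $z$ with independent coordinates equal to $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$. It is symmetric and has the same moments as $N(0,I)$ through order four. For symmetric $A$, let
$$
\phi_A(z):=1+\tfrac12(z'Az-\operatorname{tr}A).
$$
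Then
$$
\mathbf E_w\phi_A=1,\qquad\mathbf E_w[zz'\phi_A]=I+A,\qquad\operatorname{var}_w(\phi_A)=\|A\|^2/2. \tag{4}
$$

Draw $x=\Gamma^{1/2}e$, where $e$ is a vector of independent uniform signs. Then draw $z$ from
$$
P(z\mid x):=w(z)\big\{\phi_{xx'}(z)+\phi_\Gamma(z)\,x'(I+\Gamma)^{-1}z\big\}.
$$
Since $\|x\|^2\le1/(100k)$ and $\|z\|^2\le3k$, we have
$$
\phi_{xx'}\ge0.99,\qquad0.99\le\phi_\Gamma\le1.02,\qquad|x'(I+\Gamma)^{-1}z|\le0.18 .
$$
The expression in braces is therefore positive. Its first term is even in each of $x$ and $z$, and its second term is odd in each. By (4), $P(\cdot\mid x)$ is a probability distribution with mean $x$ and second moment $I+xx'$.

Now average over $x$, which is symmetric with $\mathbf Exx'=\Gamma$. The marginal law of $z$ is $w\phi_\Gamma$, and $\mathbf E[x\mid z]=\Gamma(I+\Gamma)^{-1}z$.

Set $\theta_j:=\Sigma_j^{1/2}x$ and $y_j:=\Sigma_j^{1/2}z$, independently across units given $\Lambda$. This model has four properties.

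- **(a)** Given $(\Lambda,\theta)$, the law of $y$ has mean $\theta$ and lies in $\mathcal P$, because $\|y_j\|^4\le9k^2\kappa^2$.
- **(b)** $\mathbf E[\theta_j\mid y,\Lambda]=\hat\theta_j(0,\Lambda)$.
- **(c)** Given $\Lambda$, the law of $\Sigma_j^{-1/2}y_j$ is at least $w/2$ pointwise.
- **(d)** The Fisher information of $y$ about $\Lambda$, in a symmetric direction $D$, is at most $\kappa^2\sum_{s,t}N_{st}D_{st}^2$.

For (d), note that $\phi_\Gamma$ is affine in $\Lambda$. By (4), unit $j$ contributes at most $\|\Sigma_j^{-1/2}D_j\Sigma_j^{-1/2}\|^2\le\kappa^2\|D_j\|^2$.

**Step 2: reduction to estimating $\Lambda$.** I show that any prior on small matrices in $\mathcal L$ gives
$$
J\,\mathcal R(\mathcal L)\ge c\sum_{s,t}N_{st}\,\mathbf E\operatorname{var}(\Lambda_{st}\mid y). \tag{5}
$$
The oracle may choose $(0,\Lambda)$. Hence (a) and (b) imply, for every estimator,
$$
J\,\mathrm{Reg}(\hat\theta;\mathcal L)\ge\sum_j\mathbf E\|\hat\theta_j-\hat\theta_j(0,\Lambda)\|^2 .
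$$

Write $z=\Sigma_j^{-1/2}y_j$ and $\hat\theta_j(0,\Lambda)=A_j(\Lambda)z$, where $A_j(\Lambda):=(I-\Sigma_jK_j(\Lambda))\Sigma_j^{1/2}$. Holding the data of the other units fixed, define $\hat A_j:=\mathbf E_w[\hat\theta_jz']$. Those data are independent of $y_j$ given $\Lambda$, and the coordinates of $z$ are orthonormal under $w$. Property (c) and Bessel's inequality give
$$
\mathbf E\|\hat\theta_j-A_j(\Lambda)z\|^2\ge\tfrac12\mathbf E\|\hat A_j-A_j(\Lambda)\|^2\ge\tfrac14\mathbf E\|A_j(\Lambda)-A_j(\tilde\Lambda)\|^2 .
$$
Here $\tilde\Lambda$ is a conditionally independent draw from the posterior given $y$. The last step uses that $\hat A_j$ is a function of $y$.

For small matrices, the identity
$$
\Lambda_j-\tilde\Lambda_j=(\Lambda_j+\Sigma_j)\big(K_j(\tilde\Lambda)-K_j(\Lambda)\big)(\tilde\Lambda_j+\Sigma_j)
$$
shows that $\|\Lambda_j-\tilde\Lambda_j\|\le C\|A_j(\Lambda)-A_j(\tilde\Lambda)\|$. Also,
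$$
\mathbf E\|\Lambda_j-\tilde\Lambda_j\|^2=2\sum_{s,t\in O_j}\mathbf E\operatorname{var}(\Lambda_{st}\mid y).
$$
Summing over $j$ proves (5).

**Step 3: independent entries.** Let $\rho$ be the density $\cos^2(\pi x/2)$ on $[-1,1]$. It has mean zero, Fisher information $\pi^2$, and a variance $\sigma^2\in(0,1)$.

Give the entries $\Lambda_{st}$, $s\le t$, independent priors obtained by shifting and scaling $\rho$. Use the support $[\tau/2,\tau]$ on the diagonal and $[-\tau/(2k),\tau/(2k)]$ off it. Each $\Lambda_j$ is diagonally dominant, so $\Lambda$ is small.

Condition on all entries but one, which can only reduce the expected posterior variance. By (d) and (F3),
$$
\mathbf E\operatorname{var}(\Lambda_{st}\mid y)\ge(2\kappa^2N_{st}+C)^{-1}.
$$
Every entry with $N_{st}\ge1$ thus contributes at least $c$ to (5). This proves (ii). Setting the off-diagonal entries to zero gives a prior on $\mathcal S_T^+$, and the same argument proves (i) for $r=1$.

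**Step 4: a prior with $r$ factors.** Let $r\ge2$. Draw $v_1,\dots,v_T\in\mathbf R^r$ so that all coordinates of all the $\sqrt r\,v_t$ are independent with density $\rho$. Put
$$
\Lambda_{tt}:=\tau,\qquad\Lambda_{st}:=\tau v_s'v_t\quad(s\ne t).
$$
Since $\|v_t\|\le1$, this is a Gram matrix plus a nonnegative diagonal matrix. It is small and belongs to $\mathcal S_T^+$.

Fix $t$ with $h_t\ge r$, and condition on $(v_s)_{s\ne t}$. Let $Q:=\sum_{s\ne t}N_{st}v_sv_s'$. By (d), the information about $v_t$ is at most $2\kappa^2\tau^2Q\le Q$. The prior information is $\pi^2rI$. Hence (F3) gives
$$
\sum_{s\ne t}N_{st}\,\mathbf E\operatorname{var}(\Lambda_{st}\mid y)\ge\tau^2\,\mathbf E\operatorname{tr}\big[Q(Q+\pi^2rI)^{-1}\big]. \tag{6}
$$

Because $r\le h_t$,
$$
\sum_s\min(N_{st},r)\ge\frac r{h_t}\sum_s\min(N_{st},h_t)\ge r^2 .
$$
Removing $s=t$ leaves at least $r^2-r\ge r^2/2$. Choose real numbers $0\le n_s\le\min(N_{st},r)$ with $\sum_{s\ne t}n_s=r^2/2$, and let $Q_0:=\sum_{s\ne t}n_sv_sv_s'\le Q$. Then
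$$
\mathbf E\operatorname{tr}Q_0=\sigma^2r^2/2,\qquad
\mathbf E\operatorname{tr}Q_0^2\le\sum_{s\ne t}n_s^2+\frac1r\Big(\sum_{s\ne t}n_s\Big)^2\le r^3 .
$$

The trace in (6) equals $r-\pi^2r\operatorname{tr}(Q+\pi^2rI)^{-1}$, so it is increasing in $Q$. By Cauchy–Schwarz,
$$
\mathbf E\operatorname{tr}\big[Q_0(Q_0+\pi^2rI)^{-1}\big]\ge\frac{(\mathbf E\operatorname{tr}Q_0)^2}{\mathbf E\operatorname{tr}Q_0^2+\pi^2r\,\mathbf E\operatorname{tr}Q_0}\ge cr .
$$
Summing (6) over the periods with $h_t\ge r$ and using (5) proves the first inequality in (i).

For the second inequality, $r=1$ gives $T$. Since $\sum_t\bar h_t\ge H/2$, one of the $L$ values of $\bar h_t$ gives at least $H/(2L)$. ∎

*Normal errors.* If Step 1 is replaced by model (1) with $\mu=0$, properties (b)–(d) hold with $w=N(0,I)$. Indeed, the density ratio in (c) is at least $\det(I+\Gamma)^{-1/2}\ge1/2$. The information in a direction $\dot\Gamma$ is $\frac12\operatorname{tr}[((I+\Gamma)^{-1}\dot\Gamma)^2]\le\|\dot\Gamma\|^2$. Steps 2–4 then give the same bounds, with the supremum taken over all $\theta$.

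### A.3 Proof of Theorem 4.2

The lower bound is part of Theorem 4.1, and the upper bound follows by combining the two lemmas below. An *affine rule* is a list $f$ of nonrandom maps $f_j(y_j)=A_j^fy_j+a_j^f$ with $\|A_j^f\|+\|a_j^f\|\le C$. Write $\mathrm{Loss}(f):=\sum_j\|f_j(y_j)-\theta_j\|^2$. Throughout, I use that $\|\theta_j\|\le M^{1/4}$ on $\mathcal P$.

**Lemma A.2** (Approximation). *There is a set $\mathcal F$ of affine rules with $\log|\mathcal F|\le CLH\log(eJ)$ such that, for all $P\in\mathcal P$,*
$$
\mathbf E\min_{f\in\mathcal F}\mathrm{Loss}(f)\le J\,\mathbf E\inf_{\mathcal M\times\mathcal S_T^+}\ell(\theta,\hat\theta(\mu,\Lambda))+CH .
$$

The proof uses random projection, as in Arriaga and Vempala (2006), with a dimension that depends on the unit.

*Proof.* Call $s$ *frequent for $t$* if $N_{st}>h_t$, where $s=t$ is allowed. By the maximality of $h_t$,
$$
\sum_s\min(N_{st},h_t+1)<(h_t+1)^2 .
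$$
Thus at most $h_t$ periods are frequent for $t$, and the remaining $N_{st}$ sum to at most $4h_t^2$. Define
$$
m_j:=\min\{\bar h_t:t\in O_j\text{ and some }s\in O_j\text{ is not frequent for }t\},
$$
with $m_j=\infty$ if the set is empty. Charging each unit to a pair $(s,t)$ that attains its minimum gives
$$
\sum_j\frac1{m_j}\le\sum_t\frac{4h_t^2}{\bar h_t}\le8H. \tag{7}
$$

The $m_j$ take at most $L+1$ values. For each value $m$, choose $\Lambda^{(m)}\in\mathcal S_T^+$ of rank at most $m$. Choose also $\mu\in\mathcal M$. Form the rule
$$
y_j\mapsto y_j-\Sigma_jK_j(\Lambda^{(m_j)})(y_j-\mu_j),
$$
and round the entries of $K_j(\Lambda^{(m_j)})$ and $\mu$ down to multiples of $1/J$. Let $\mathcal F$ be the set of all rules obtained in this way.

*Cardinality.* Fix $m$. If it is finite, write $\Lambda^{(m)}_{st}=g_s'g_t$ with $g_t\in\mathbf R^m$. Take as parameters:

- the vector $g_t$, for each $t$ with $\bar h_t\ge m$;
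- the entries $\Lambda^{(m)}_{st}$ with $s$ frequent for $t$, for each $t$ with $\bar h_t<m$.

Period $t$ contributes at most $h_t$ real parameters, so there are at most $H$.

Suppose $m_j=m$. If $t\in O_j$ has $\bar h_t<m$, then every $s\in O_j$ is frequent for $t$. So each entry of $\Lambda_j^{(m)}$ is either a parameter or an inner product of two parameter vectors. By Cramer's rule, each entry of $K_j(\Lambda^{(m)})$ is a ratio of polynomials of degree at most $2k$. The denominator is positive and the ratio lies in $[-\kappa,\kappa]$.

The rounded entries for all these units are therefore determined by the signs of at most $CJ^2$ polynomials of degree at most $2k$. By (F1), they take at most $(CJ^2)^H$ joint values. Multiplying over $m$, and over the at most $(2BJ+2)^T$ rounded locations, gives the bound on $|\mathcal F|$.

*Accuracy.* Fix $y$, $\mu$ and $\Lambda$. Take $\Lambda^{(\infty)}=\Lambda$. For finite $m$, take $\Lambda^{(m)}=GG'/m$, where $G$ has $m$ independent $N(0,\Lambda)$ columns. For a unit with $m_j=m$, write
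$$
K=K_j(\Lambda),\qquad\tilde K=K_j(\Lambda^{(m)}),\qquad\Delta=K^{1/2}(\Lambda_j^{(m)}-\Lambda_j)K^{1/2}.
$$
The matrix $\Delta$ is a centered sample second-moment matrix of normal vectors with variance $K^{1/2}\Lambda_jK^{1/2}\le I$. Hence $\mathbf E_G\Delta=0$ and $\mathbf E_G\|\Delta\|^2\le k(k+1)/m$, whatever the size of $\Lambda$.

Since $\tilde K=K^{1/2}(I+\Delta)^{-1}K^{1/2}$,
$$
\|\tilde K-K\|\le C\|\Delta\|,\qquad\|\tilde K-K+K^{1/2}\Delta K^{1/2}\|\le C\|\Delta\|^2 .
$$
For $\|\Delta\|\le1/2$ these follow from the Neumann series. Otherwise they follow from $0\le K,\tilde K\le\kappa I$. Consequently
$$
\|\mathbf E_G\tilde K-K\|+\mathbf E_G\|\tilde K-K\|^2\le C/m .
$$

The loss of unit $j$ is quadratic in $K$, with gradient and Hessian bounded by $C(1+\|y_j\|^2)$. Replacing $K$ by $\tilde K$ therefore increases it by at most $C(1+\|y_j\|^2)/m_j$ on average over $G$. Rounding adds at most $C(1+\|y_j\|^2)/J$. A minimum is no larger than an average, so
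$$
\min_{f\in\mathcal F}\mathrm{Loss}(f)\le J\ell(\theta,\hat\theta(\mu,\Lambda))+C\sum_j(1+\|y_j\|^2)\Big(\frac1{m_j}+\frac1J\Big).
$$
Take the infimum over $(\mu,\Lambda)$, take expectations, and use (7). ∎

**Lemma A.3** (Aggregation). *For any finite set $\mathcal F$ of affine rules, there is an estimator such that, for all $P\in\mathcal P$,*
$$
J\,\mathbf E\,\ell(\theta,\hat\theta)\le\mathbf E\min_{g\in\mathcal F}\mathrm{Loss}(g)+C\log|\mathcal F| .
$$

The proof adapts the two-point aggregation of Audibert (2007) and Mendelson (2019), with truncation in the spirit of Catoni (2012).

*Proof.* Let $\mathcal F':=\{(f+g)/2:f,g\in\mathcal F\}$ and $R(f):=\mathbf E\,\mathrm{Loss}(f)$. For two rules $f$ and $g$, put
$$
d_j^2:=\|A_j^f-A_j^g\|^2+\|a_j^f-a_j^g\|^2,\qquad d^2(f,g):=\sum_jd_j^2,
$$
$$
\|f-g\|_P^2:=\sum_j\mathbf E\|f_j(y_j)-g_j(y_j)\|^2 .
$$
Because $\Sigma_j\ge\kappa^{-1}I$ and $\theta_j$ is bounded, $\|f-g\|_P^2\ge c_0d^2(f,g)$ for a constant $c_0>0$. Set $\eta:=c_0/80$.

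*A good midpoint.* Let $f_0$ minimize $R$ over $\mathcal F$. Let $g^*$ minimize $R((f_0+g)/2)+\|f_0-g\|_P^2/8$ over $g\in\mathcal F$, and put $f^*:=(f_0+g^*)/2$. For $g\in\mathcal F$, the parallelogram law gives
$$
R((f_0+g)/2)\le R(g)-\|f_0-g\|_P^2/4 .
$$
Therefore, for all $g\in\mathcal F$,
$$
R(f^*)-R(g)\le-\frac{\|f_0-g\|_P^2+\|f_0-g^*\|_P^2}8\le-\frac{\|f^*-g\|_P^2}{16}\le-5\eta\,d^2(f^*,g). \tag{8}
$$

*Truncated comparisons.* For $(f,g)\in\mathcal F'\times\mathcal F$, define
$$
X_j:=\|f_j(y_j)-y_j\|^2-\|g_j(y_j)-y_j\|^2+2\operatorname{tr}\big((A_j^f-A_j^g)\Sigma_j\big),
$$
$$
Y_j:=\|f_j(y_j)-\theta_j\|^2-\|g_j(y_j)-\theta_j\|^2 .
$$
The variable $X_j$ is observable, and $\mathbf EX_j=\mathbf EY_j$. Both variables are at most $Cd_j(1+\|y_j\|^2)$ in absolute value, so their second moments are at most $C_1d_j^2$ for a constant $C_1$.

Let $\psi$ be the projection onto $[-b,b]$, where $b:=\max(C_1/\eta,\,4\sqrt M)$. Applying $\psi$ changes either mean by at most $C_1d_j^2/b\le\eta d_j^2$.

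Let $V_j$ denote either $\psi(X_j)$ or $\psi(Y_j)-\psi(X_j)$. Then $|V_j-\mathbf EV_j|\le4b$ and $\operatorname{var}V_j\le4C_1d_j^2$. Take $u:=\min(1/(4b),\,\eta/(4C_1))$. Independence and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$
\mathbf E\exp\Big(u\Big[\sum_j(V_j-\mathbf EV_j)-\eta\,d^2(f,g)\Big]\Big)\le1 .
$$
The maximum of the bracket over the at most $|\mathcal F|^3$ pairs thus has expectation at most $3u^{-1}\log|\mathcal F|$. Call this maximum $\zeta_1$ for the first choice of $V_j$, and $\zeta_2$ for the second. With $\hat D(f,g):=\sum_j\psi(X_j)$, all pairs satisfy
$$
\hat D(f,g)\le R(f)-R(g)+2\eta d^2(f,g)+\zeta_1, \tag{9}
$$
$$
\sum_j\psi(Y_j)\le\hat D(f,g)+3\eta d^2(f,g)+\zeta_2. \tag{10}
$$

*The estimator.* Let $\hat f$ minimize the observable criterion
$$
\Phi(f):=\max_{g\in\mathcal F}\{\hat D(f,g)+3\eta d^2(f,g)\}
$$
over $\mathcal F'$. By (8) and (9), $\Phi(\hat f)\le\Phi(f^*)\le\zeta_1$.

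Let $\hat\theta_j$ be the projection of $\hat f_j(y_j)$ onto the ball of radius $M^{1/4}$ about zero. This ball contains $\theta_j$. So, for each pair $(\hat f,g)$,
$$
\|\hat\theta_j-\theta_j\|^2-\|g_j(y_j)-\theta_j\|^2\le\min(Y_j,4\sqrt M)\le\psi(Y_j).
$$
Summing over $j$ and using (10) gives $J\ell(\theta,\hat\theta)-\mathrm{Loss}(g)\le\zeta_1+\zeta_2$, simultaneously for all $g\in\mathcal F$. Maximizing over $g$ and taking expectations completes the proof. ∎
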